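# The Optimality of Plain Asynchronous Algorithms for Convex Optimization without Delay Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated asynchronous algorithms rely on the value of each delay, an iteration counter, or a bound on the delays. Plain asynchronous gradient descent needs none of these: if the gradient step is a $\rho$-contraction in the maximum norm, its error after $E$ epochs is at most $\rho^E$. We prove that this rate is exactly optimal in high dimension. The lower bound covers every convergent deterministic algorithm with bounded iterates that observes only the delayed gradients, with no restriction on memory, linearity or coordination. Thus the dependence on the condition number is $\kappa$, while one bit of delay information per step reduces it to $\sqrt\kappa$. For $\rho>1$ we prove that no such algorithm converges under all schedules. A known delay bound $\tau$ restores acceleration precisely when $\tau$ is below $\kappa$, up to logarithmic factors.

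For time-invariant methods we prove more. An uncertainty of one step in the delay rules out acceleration on every individual positive definite matrix, whatever momentum or preconditioner is used. On a positive definite matrix with nonpositive off-diagonal entries, no such method is more than four times faster than the Jacobi iteration.

## 1 Introduction

Asynchronous algorithms let each processor work with whatever values have reached it. In the classical model (Chazan and Miranker, 1969; Baudet, 1978; Bertsekas and Tsitsiklis, 1989), processor $i$ owns coordinate $i$. At step $k$ it evaluates

$$
g_i^k=\nabla_i f\big(x_1^{s_{i1}(k)},\dots,x_n^{s_{in}(k)}\big),\qquad 0\le s_{ij}(k)\le k,\quad s_{ii}(k)=k. \tag{1}
$$

The plain algorithm is

$$
x^{k+1}=x^k-g^k. \tag{2}
$$

Under diagonal dominance it tolerates arbitrary delays, and its running time is proportional to the condition number $\kappa$. Without delays, the method of Nesterov (1983) improves $\kappa$ to $\sqrt\kappa$.

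Fang, Huang and Lin (2018) brought this improvement to delayed gradients by *momentum compensation*: a worker extrapolates to the iteration at which its gradient will be applied. This requires the delay to be known in advance. Their analysis assumes consistent reads and leaves the inconsistent, or wild, scheme open. Hannah, Feng and Yin (2019) and Cole and Tao (2018) accelerate asynchronous coordinate descent under a delay bound. For a fixed known delay $\tau$, Gürbüzbalaban et al. (2026) attain $\tilde O(\tau\sqrt\kappa)$ steps without idling, matching the lower bound of Arjevani, Shamir and Srebro (2020) up to logarithms.

Much less is available when nothing is known about the delays. Chow, Frommer and Szyld (2020) prove convergence of the asynchronous second-order Richardson method, but only for parameters that exclude the accelerated ones. Pond, Zhao and Hale (2025) prove convergence of momentum methods without delay bounds under structural assumptions. The necessity results of Chazan and Miranker (1969) and Tsitsiklis (1987), and the tightness results of Wu et al. (2022), concern a given iteration. They leave open whether a different algorithm could be faster, or could dispense with diagonal dominance.

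Two obstacles stand in the way of a general answer.

- The usual lower bounds hide one direction per round of communication. They also apply to algorithms that know the delays, so they cannot give more than $\sqrt\kappa$ rounds, up to logarithms.
- A general algorithm can try to discover the delays. It can pause, return to a point whose gradient it knows, or encode time stamps in the low-order digits of its iterates.

We overcome both by constructing functions on which a delayed gradient is *exactly* the undelayed gradient of another function in the class. Table 1 summarizes the results.

**Table 1.** Epochs needed for accuracy $\epsilon$ in high dimension. For $\rho<1$ we put $\kappa=(1+\rho)/(1-\rho)$.

| Delay information | Class | Upper bound | Lower bound |
|---|---|---|---|
| None | $\rho<1$ | $\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$ (classical) | the same (Theorem 1) |
| None | $\rho>1$ | none exists | no algorithm converges (Theorem 3) |
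| A bound $\tau\ge1$ | $\rho<1$ | $\tilde O(\min\{\sqrt{\tau\kappa},\kappa\})$ (Theorem 4) | $\Omega(\min\{\tau,\kappa\})$ for small $\epsilon$ (Theorem 2) |
| One bit per step | condition number $\kappa$ | $\tilde O(\sqrt\kappa)$ (Theorem 4) | not studied here |

Our contributions are as follows.

1. We show that iteration (2) is minimax optimal among all convergent algorithms without delay information, including the constant in the rate. We also show that the dominance threshold $\rho=1$ cannot be crossed by any algorithm.
2. We locate the delay bound at which acceleration disappears. It is $\tau\approx\kappa$.
3. We bound the rate of every time-invariant method, on every Hessian, by a componentwise distance to singularity. This bound already applies when the delay is either zero or one.

The indistinguishability arguments are in the spirit of Fischer, Lynch and Paterson (1985). We know of no earlier use of them to bound the convergence rate of asynchronous iterations.

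## 2 Preliminaries and Notations

We write $\bar x=\frac1n\sum_i x_i$ and $\|x\|=\|x\|_2/\sqrt n$, so $\|x\|\le\|x\|_\infty$. The all-ones vector is $\mathbf 1$.

**Functions.** The class $\mathcal F_\rho$ consists of the differentiable strongly convex $f:\mathbb R^n\to\mathbb R$ whose minimizer satisfies $\|x^*\|_\infty\le1$ and whose gradient step $G(x)=x-\nabla f(x)$ satisfies

$$
\|G(x)-G(y)\|_\infty\le\rho\|x-y\|_\infty .
$$

For $\rho<1$ this is the usual diagonal dominance condition. Such an $f$ is $(1-\rho)$-strongly convex and $(1+\rho)$-smooth. To see this, mollify $f$ and bound the spectral norm of the symmetric Jacobian of $G$ by its largest absolute row sum. The condition number is therefore at most $\kappa=(1+\rho)/(1-\rho)$.

**Schedules.** A schedule is a family $s_{ij}(k)$ as in Eq. (1) with $s_{ij}(k)\to\infty$. The argument of $\nabla_i f$ in Eq. (1) is the *view* of processor $i$.

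- A schedule is *ordered* if every $s_{ij}$ is nondecreasing.
- It has *delay at most $\tau$* if always $k-s_{ij}(k)\le\tau$.
- Step $k$ is *fresh* if $s_{ij}(k)=k$ for all $i,j$.

As usual, time is measured in *epochs*. Put $K_0=0$ and

$$
K_{t+1}=1+\min\{k:\ s_{ij}(l)\ge K_t\ \text{ for all } l\ge k \text{ and all } i,j\}.
$$

Then $K_{t+1}>K_t$, and $K_t=t$ when there is no delay. In an ordered schedule, a fresh step $k\ge K_t$ gives $K_{t+1}\le k+1$. Hence

$$
\text{if } E \text{ fresh steps precede step } k \text{ in an ordered schedule, then } k\ge K_E. \tag{3}
$$

**Assumption 1 (algorithms).** The algorithm starts at $x^0=0$. Its next iterate $x^{k+1}\in[-B,B]^n$ and its current answer $o^{k+1}\in\mathbb R^n$ are arbitrary functions of $g^0,\dots,g^k$. Here $B\ge5$ is fixed, and we set $h=2B/n$.

The algorithm may count its steps and combine the observations of all processors. It is told neither the indices $s_{ij}(k)$ nor the views. Assumption 1 is in force throughout Section 3.

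**Proposition 1 (classical).** *For $f\in\mathcal F_\rho$ with $\rho<1$, iteration (2) satisfies $\|x^k-x^*\|_\infty\le\rho^E$ for all $k\ge K_E$.*

Indeed, $x_i^{k+1}$ is $G_i$ evaluated at a view. So all iterates stay within distance 1 of $x^*$, and the claim follows by induction on $E$.

## 3 General Asynchronous Algorithms

### 3.1 Freezing on a Plateau

For a $\rho$-Lipschitz function $\Gamma:\mathbb R\to\mathbb R$, define

$$
f_\Gamma(x)=\tfrac12\|x\|_2^2-n\int_0^{\bar x}\Gamma(a)\,da,\qquad\text{so that}\qquad \nabla f_\Gamma(x)=x-\Gamma(\bar x)\mathbf 1 .
$$

Suppose that $\rho<1$ or that $\Gamma$ is nonincreasing. Then $f_\Gamma$ is strongly convex with minimizer $a^*\mathbf 1$, where $a^*$ is the fixed point of $\Gamma$. It belongs to $\mathcal F_\rho$ whenever $|a^*|\le1$.

Our schedules use a *buffer* $w$ whose coordinates come from past iterates. The view of processor $i$ is $w$ with $w_i$ replaced by $x_i^k$. The mean of every view is therefore within $h$ of $\bar w$. An inconsistent read can place $\bar w$ almost anywhere between the means of two iterates.

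**Lemma 1.** *Let $u,v\in[-B,B]^n$ satisfy $\bar u\le\alpha+h$ and $\bar v\ge\alpha$. For some $m\ge0$, replacing the first $m$ coordinates of $u$ by those of $v$ gives a vector with mean in $[\alpha,\alpha+h]$.*

*Proof.* Take the least $m$ for which the mean is at least $\alpha$. Each replacement changes the mean by at most $h$. ∎

> **Rule Freeze$(p)$** for serving step $k$, given a buffer with $\bar w\le p+2h$.
>
> 1. If $\bar x^k\le p+2h$, set $w=x^k$. The step is fresh.
> 2. Otherwise update $w$ by Lemma 1, with $u=w$, $v=x^k$ and $\alpha=p+h$.

The rule preserves $\bar w\le p+2h$ and produces an ordered schedule.

**Lemma 2.** *Let $\Gamma$ be constant on $[p,p+3h]$. In a step served by Freeze$(p)$, every view has mean at most $p+3h$, and the delayed gradient of $f_\Gamma$ is*

$$
g^k=x^k-\Gamma(\min\{\bar x^k,p\})\,\mathbf 1 .
$$

*Proof.* In case 1 every view is $x^k$, and $\Gamma(\bar x^k)=\Gamma(\min\{\bar x^k,p\})$. In case 2 every view has mean in $[p,p+3h]$. ∎

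The algorithm therefore sees undelayed gradients of a decoy function, in which $\Gamma$ stops growing at $p$. We will show that, to locate the decoy's minimizer, it must query a point whose mean is at most about $\Gamma(p)$. At that moment the schedule delivers all pending values and moves to a plateau near $\Gamma(p)$. One epoch has passed, and the algorithm has gained one step of iteration (2).

### 3.2 Lower Bound Results

The proofs of the theorems are in the Supplementary Materials.

**Theorem 1.** *Let $0<\rho<1$. Suppose that $o^k\to x^*$ for every $f\in\mathcal F_\rho$ and every ordered schedule with finitely many non-fresh steps. Then for every $E\ge1$,*

$$
\sup\|o^k-x^*\|\ \ge\ \rho^E-\frac{6B}{n(1-\rho)^2},
$$

*where the supremum is over these functions and schedules and over $k\ge K_E$.*

With Proposition 1, this shows that the minimax error after $E$ epochs tends to exactly $\rho^E$ as $n\to\infty$. The accelerated sublinear rate $O(1/E^2)$ is impossible as well.

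**Corollary 1.** *Let $E\ge2$, $\rho=1-1/E$ and $n\ge60BE^2$. Under the hypothesis of Theorem 1, there are a 2-smooth $f\in\mathcal F_\rho$, a schedule and a step $k\ge K_E$ with*

$$
f(o^k)-f(x^*)\ge\frac{\|x^0-x^*\|_2^2}{128E}.
$$

*Proof.* Since $\rho^E\ge1/4$, Theorem 1 gives a run with $\|o^k-x^*\|\ge1/8$. Now use $(1/E)$-strong convexity and $\|x^*\|_2^2\le n$. ∎

The next theorem does not require convergence, and it allows the algorithm to know a delay bound.

**Theorem 2.** *Let $0<\rho<1$, $E\ge1$ and $n\ge 6B/((1-\rho)\epsilon)$. Suppose that $\|o^k-x^*\|\le\epsilon$ for all $k\ge K_E$, all $f\in\mathcal F_\rho$ and all ordered schedules with delay at most $\tau$. Then*

$$
E\ \ge\ \min\left\{\tau,\ \frac{\log\big(\rho(1-\rho)/(6\epsilon)\big)}{\log(1/\rho)}\right\}.
$$

*The same bound holds for a randomized algorithm if the guarantee holds with probability greater than $1-1/(2E)$ for each function and each scheduler that sees the iterates produced so far.*

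Beyond the dominance threshold, even convergence is lost.

**Theorem 3.** *Let $\rho>1$ and $n>120B\rho/(\rho-1)$. For every algorithm there are two functions in $\mathcal F_\rho$ with different minimizers, and a schedule for each, that generate the same sequence $(g^k)$. Both functions have condition number at most $1+\rho$. In particular, no algorithm converges on all of $\mathcal F_\rho$ under all schedules.*

The schedules in Theorem 3 may be unordered and may have unbounded delay, as the totally asynchronous model permits.

### 3.3 Acceleration with Delay Information

**Theorem 4.** *Let $0<\epsilon\le1/2$.*

*(a) Suppose that each step also reports whether all views equal $x^k$. Then $O(\sqrt\kappa\log(\kappa/\epsilon))$ epochs suffice for accuracy $\epsilon$, for every schedule and every $f$ with $\|x^*\|_\infty\le1$ and known smoothness and strong convexity constants of ratio $\kappa$.*

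*(b) Suppose only that a delay bound $\tau$ is known. Then $O(\sqrt{(\tau+1)\kappa}\,\log^2(\kappa/\epsilon))$ epochs suffice on $\mathcal F_\rho$, for $\rho<1$.*

Part (a) is the familiar synchronizer argument (Awerbuch, 1985). It shows that the lower bounds come from the missing delay information alone. Part (b) combines the Catalyst scheme (Lin, Mairal and Harchaoui, 2015) with a stopping test that uses $\tau$.

Take $\epsilon=\kappa^{-2}$ and $\tau=\kappa^\alpha$. Theorems 2 and 4 show that, in high dimension, a polynomial improvement over $\kappa$ epochs is possible if and only if $\alpha<1$. We do not determine the exact exponent for $\alpha<1$.

## 4 Practical Asynchronous Algorithms

The algorithms of Theorem 4 stop and test. Most practical methods instead repeat one fixed update. For these methods we obtain a lower bound on every individual problem, with no need for large delays or high dimension.

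A *stationary method* has a state $\xi\in\mathbb R^m$, whose first $n$ entries are the iterate $x$, and an update

$$
\xi^{k+1}=\Psi(\xi^k,g^k),\qquad \Psi\in C^1 .
$$

We assume that it can rest at any point. That is, there is a $C^1$ map $R$ such that $R(x)$ has first entries $x$ and $\Psi(R(x),0)=R(x)$. This expresses that the method does not know the minimizer.

The size $m$ is arbitrary, and $\Psi$ may depend on the Hessian. The class includes heavy ball, Nesterov's method with constant parameters, and momentum compensation for a nominal delay. It also includes any fixed linear preconditioner applied to $g^k$, such as a multigrid cycle or the exact inverse Hessian.

Give each pair $i\ne j$ an integer delay window $[\ell_{ij},\tau_{ij}]$, and put $\ell_{ii}=\tau_{ii}=0$. We allow all schedules $s_{ij}(k)=\max\{k-d_{ij}(k),0\}$ with $d_{ij}(k)$ in its window. The method has *rate* $q<1$ if, for some constant $C$,

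$$
\|\xi^k-R(x^*)\|_2\le Cq^k\|\xi^0-R(x^*)\|_2 \tag{4}
$$

for all these schedules and all $\xi^0$ in a neighborhood of $R(x^*)$.

**Theorem 5.** *Let $f\in C^2$ have a nonsingular Hessian $A$ at its minimizer, and suppose that a stationary method has rate $q$. For $p\in(q,1)$ put*

$$
W_{ij}(p)=\tfrac12|A_{ij}|\big(p^{-\tau_{ij}}-p^{-\ell_{ij}}\big).
$$

*Then $A+D$ is nonsingular for every real matrix $D$ with $|D_{ij}|\le W_{ij}(p)$.*

So the rate is limited by the componentwise distance from $A$ to singularity, a quantity studied by Poljak and Rohn (1993). A delay that is known exactly contributes nothing to $W$, in agreement with the success of momentum compensation. An uncertain delay acts as a perturbation of the Hessian. The proof uses the known principle that a convergent time-invariant gradient method contains an integrator (see Scherer and Ebenbauer, 2021).

## 5 Applications

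**Corollary 2.** *Let $A$ be positive definite and not diagonal, and let $\mu$ be the smallest eigenvalue of $\operatorname{diag}(A)^{-1}A$. Suppose that $\tau_{ij}-\ell_{ij}\ge\Delta\ge1$ for all $i\ne j$. Then the rate of every stationary method satisfies*

$$
q\ \ge\ \Big(\frac{1-\mu}{1+\mu}\Big)^{1/\Delta}.
$$

For small $\mu$, the error can thus contract by a factor of only $1-O(\mu/\Delta)$ per full sweep.

- For the dual of ridge regression, with $n$ linearly dependent unit-norm samples and regularization weight $\lambda$, we have $\mu=\lambda n/(1+\lambda n)$.
- For the Dirichlet Poisson matrix on a grid of side $N$, we have $\mu=1-\cos\frac{\pi}{N+1}$. The rate is at best $1-O(1/(\Delta N^2))$, even with the exact inverse as preconditioner.

The hypothesis that the residual is evaluated as in Eq. (1) matters here. The corollary makes no claim about methods that compute the whole residual from one common copy of $x$.

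For matrices with the sign pattern of the Poisson matrix, the bound is tight for every profile of maximum delays.

**Corollary 3.** *Let $f$ be quadratic, with $A$ positive definite and $A_{ij}\le0$ for $i\ne j$. Let the windows be $[0,\tau_{ij}]$ with $\tau_{ij}\ge1$ for $i\ne j$. If some stationary method has rate $q$, then the Jacobi iteration $x_i^{k+1}=x_i^k-g_i^k/A_{ii}$ has rate $p^{1/4}$ for every $p\in(q,1)$.*

## 6 Supplementary Materials

Section 6.1 proves Theorems 1 and 2. Sections 6.2, 6.3 and 6.4 prove Theorems 3, 4 and 5. Section 6.5 proves Corollaries 2 and 3.

### 6.1 Optimality of the Plain Algorithm

For Theorem 1, let $\eta>0$ be arbitrary. For Theorem 2, let $\eta=\epsilon$ and assume $E<\tau$, since otherwise there is nothing to prove. Put

$$
\Lambda=\rho^E-\frac{4\eta}{\rho(1-\rho)}-\frac{3h}{(1-\rho)^2}.
$$

We assume $\Lambda>0$ and construct a permitted run whose error is at least $\Lambda$ at some step $k\ge K_E$.

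**Outline of the Proof.**

- Step 1: Construct a function with $E$ plateaus.
- Step 2: Construct two decoys for each plateau.
- Step 3: Show that the algorithm must allow a fresh step before each plateau.
- Step 4: Bound the error at the last plateau.

**Proof of Step 1.** Let $d=3\eta/\rho$, $c_0=0$ and $r_0=1-\rho$. Define

$$
p_t=c_t+d,\qquad c_{t+1}=c_t+r_t+d,\qquad r_{t+1}=\rho r_t-(1-\rho)d-3\rho h .
$$

The quantity $r_t+d+3\rho h/(1-\rho)$ is multiplied by $\rho$ at each step. So for $t\le E$,

$$
r_t\ \ge\ (1-\rho)\rho^t-d-\frac{3\rho h}{1-\rho}\ \ge\ (1-\rho)\Lambda+\frac\eta\rho+3h. \tag{5}
$$

In particular $r_t>3h$, and the interval $I_t=[p_t,p_t+3h]$ lies inside $(c_t,c_{t+1})$.

Let $\Gamma$ be continuous with $\Gamma(0)=1-\rho$, slope $0$ on $I_0,\dots,I_{E-1}$, and slope $\rho$ elsewhere. For $t<E$ we have $\Gamma(c_{t+1})=\Gamma(c_t)+\rho(r_t+d-3h)$. Induction gives

$$
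y_t:=\Gamma(c_t)=c_t+r_t\qquad(0\le t\le E).
$$

The fixed point of $\Gamma$ is $a^*=c_E+r_E/(1-\rho)$. By Eq. (5),

$$
a^*\ge c_E+\Lambda+\eta. \tag{6}
$$

Since $\Gamma(a)\le1-\rho+\rho a$ for $a\ge0$, we have $a^*\le1$. Thus $f_\Gamma\in\mathcal F_\rho$.

**Proof of Step 2.** For $t<E$ define two $\rho$-Lipschitz functions.

- $\Gamma_t^+(a)=\Gamma(\min\{a,p_t\})$.
- $\Gamma_t^-$ equals $\Gamma$ on $(-\infty,c_t]$, is constant on $[c_t,y_t]$, has slope $\rho$ on $[y_t,y_t+d]$, and is constant afterwards.

Note that $y_t+d=c_{t+1}$ and $\rho d=3\eta$. Therefore

$$
\Gamma_t^\pm=\Gamma\ \text{ on }(-\infty,c_t],\qquad \Gamma_t^\pm=y_t+3\eta\ \text{ on }[c_{t+1},\infty). \tag{7}
$$

The fixed point of $\Gamma_t^-$ is $y_t$. From $r_{t+1}>0$ we get $r_t>(1-\rho)d$, that is, $y_t+3\eta>p_t$. So the fixed point of $\Gamma_t^+$ is $y_t+3\eta$.

Both fixed points lie in $[0,c_{t+1}]\subset[0,1]$, so both decoys define functions in $\mathcal F_\rho$. Their minimizers are at distance $3\eta$. No answer is within $\eta$ of both.

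**Proof of Step 3.** We run the algorithm on $f_\Gamma$ in phases $t=0,\dots,E-1$. Phase $t$ starts at a step $k_t$ with $\bar x^{k_t}\le c_t$, where $k_0=0$. Its steps are served by Freeze$(p_t)$, so step $k_t$ is fresh. For $t\le E-2$, let $k_{t+1}$ be the first step after $k_t$ with $\bar x^k\le c_{t+1}$. We show that this step exists.

Consider two *decoy runs*, on $\Gamma_t^+$ and on $\Gamma_t^-$. They use our schedule before step $k_t$ and fresh steps from $k_t$ on. We compare them with the true run.

- Before step $k_t$, every view in the true run has mean at most $c_t$, by Lemma 2 and Step 1. By Eq. (7), the three runs have the same gradients there.
- Step $k_t$ is fresh and $\bar x^{k_t}\le c_t$, so the three gradients agree again.
- At each later step of the phase, $\bar x^k>c_{t+1}$. By Lemma 2 and Eq. (7), all three runs return $x^k-(y_t+3\eta)\mathbf 1$.

Hence the two decoy runs produce the same answers for as long as the phase lasts.

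In the setting of Theorem 1, their answers converge to different limits. So the phase ends.

In the setting of Theorem 2, suppose inductively that all earlier phases had fewer than $E$ steps. Every phase begins with a fresh step, so the decoy schedules have delay less than $E$ and are permitted. By (3), the answer $o^{k_t+E}$ is $\eta$-accurate in both decoy runs. This answer depends only on the gradients up to step $k_t+E-1$. So phase $t$ also has fewer than $E$ steps.

**Proof of Step 4.** In the last phase, Lemma 2 shows that the true run has the same gradients as the decoy run on $\Gamma_{E-1}^+$, wherever the algorithm queries. Thus at some step $k>k_{E-1}$ the answer is within $\eta$ of $(y_{E-1}+3\eta)\mathbf 1$. For Theorem 2 we can take $k=k_{E-1}+E$.

Make all steps from $k$ on fresh. The resulting schedule is permitted in the respective theorem. The fresh steps $k_0,\dots,k_{E-1}$ precede $k$, so $k\ge K_E$. Since $y_{E-1}+3\eta\le c_E$, Eq. (6) gives

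$$
\|o^k-x^*\|\ \ge\ a^*-c_E-\eta\ \ge\ \Lambda .
$$

Letting $\eta\to0$ proves Theorem 1.

For Theorem 2 we conclude that $\Lambda\le\epsilon$, which also holds trivially if $\Lambda\le0$. The assumption on $n$ gives $3h/(1-\rho)^2\le\epsilon/(1-\rho)$. Hence $\rho^E\le6\epsilon/(\rho(1-\rho))$, as claimed.

For the randomized statement, note that the argument uses only $2E$ runs: the true run and $2E-1$ decoy runs. Their functions do not depend on the algorithm. Their schedulers use only the iterates produced so far. We make each scheduler obey the delay bound on every input by switching permanently to fresh steps once a phase has served $E$ steps. By the union bound, some random seed satisfies the guarantee in all $2E$ runs. The argument above applies to that seed. ∎

### 6.2 Beyond Diagonal Dominance

**Outline of the Proof.**

- Step 1: Define a family of functions and a sequence of responses.
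- Step 2: Show that, once an initial stage has ended, each finite part of the sequence is consistent with the whole family.
- Step 3: Show that the infinite sequence is consistent with two different minimizers.

**Proof of Step 1.** Put $b=0.05/\rho$ and $a_\pm=0.7\pm(b+3h)$. The assumption on $n$ gives $b+3h<0.05$. Thus $h<1/60$ and $0.65<a_-<a_+<0.75$.

Let $U(a)$ equal $1$ for $a\le0.1$, equal $1.1-a$ on $[0.1,0.35]$, and equal $0.75$ for $a\ge0.35$. For $c\in J=[0.65-b,\ 0.75+b]$, define

$$
\Gamma_c(a)=\begin{cases}U(a),&a\le c-b,\\ 0.7-\rho(a-c),&|a-c|\le b,\\ 0.65,&a\ge c+b.\end{cases}
$$

Here $[c-b,c+b]\subset[0.55,0.85]$. Each $\Gamma_c$ is nonincreasing and $\rho$-Lipschitz, so $f_{\Gamma_c}$ is 1-strongly convex and $(1+\rho)$-smooth. The fixed point of $\Gamma_c$ is $(0.7+\rho c)/(1+\rho)\in[0.65,0.75]$. Different values of $c$ therefore give different minimizers.

We respond with $g^k=x^k-y^k\mathbf 1$, in stages. The step at which a stopping condition is met is the first step of the next stage.

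- In stage 0, put $y^k=1$ until $\bar x^k\ge0.9$.
- In an odd stage, put $y^k=0.65$ until $\bar x^k\le a_-$.
- In a positive even stage, put $y^k=U(\bar x^k)$ until $\bar x^k\ge a_+$.

**Proof of Step 2.** Suppose that stage 1 starts at step $m$. On any $\Gamma_c$ with $c\in J$, the following buffers produce our responses.

- In stage 0, use $x^0$. All view means are at most $0.1$.
- In an odd stage, use $x^m$. All view means are at least $0.85$.
- In a positive even stage, use $x^k$ if $\bar x^k\le0.35$. Otherwise use a mixture of $x^0$ and $x^m$ with mean in $[0.4,0.4+h]$, given by Lemma 1. The view means then lie in $[0.35,0.55]$.

These reads may be used for any finite number of steps.

**Proof of Step 3.** There are four cases.

*Stage 0 never ends.* All iterates have mean below $0.9$. Fresh steps produce our responses both for $\Gamma\equiv1$ and for $\Gamma(a)=\min\{1,1.9-a\}$. These functions are nonincreasing and 1-Lipschitz, with fixed points $1$ and $0.95$.

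*An odd stage never ends.* Its iterates have mean above $a_-$. Use the reads of Step 2 before this stage and fresh steps during it. This works for every $c$ in the nondegenerate interval $[0.65-b,\ a_--b]$.

*A positive even stage never ends.* Its iterates have mean below $a_+$. The same construction works for every $c\in[a_++b,\ 0.75+b]$.

*All stages end.* Take any $c$ with $|c-0.7|\le h$, and treat stage 0 as in Step 2.

In an odd stage, use the first iterate of that stage as the buffer. The view means are at least $a_+-h\ge c+b$.

In a positive even stage, use $x^k$ if $\bar x^k\le0.35$. Otherwise mix the first iterates of this stage and of the previous one to obtain a mean in $[a_-,a_-+h]$. The view means lie in $[a_--h,\ a_-+2h]\subset[0.35,\ c-b]$.

These reads produce our responses. Each comes from the current or the previous stage, so $s_{ij}(k)\to\infty$.

In every case, two functions with different minimizers generate the same sequence. ∎

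### 6.3 The Upper Bounds

We use the following result. Let $\phi$ be $L$-smooth and $\nu$-strongly convex, with minimizer $x^*\in[-1,1]^n$. Let $\gamma=\nu/L$, and let $\Pi$ be the projection onto $[-1,1]^n$. Starting from $z_0=y_0=0$, set

$$
z_t=\Pi\Big(y_{t-1}-\frac{\nabla\phi(y_{t-1})+e_t}{L}\Big),\qquad y_t=z_t+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(z_t-z_{t-1}).
$$

Proposition 4 of Schmidt, Le Roux and Bach (2011), with exact proximal steps, implies

$$
\sqrt{\phi(z_N)-\phi(x^*)}\le(1-\sqrt\gamma)^{N/2}\sqrt{2(\phi(0)-\phi(x^*))}+\sqrt{2/\nu}\sum_{t=1}^N\|e_t\|_2 .
$$

By strong convexity and smoothness,

$$
\|z_N-x^*\|\le\sqrt{2/\gamma}\,(1-\sqrt\gamma)^{N/2}+\frac2\nu\sum_{t=1}^N\|e_t\|. \tag{8}
$$

All query points $y_t$ lie in $[-3,3]^n$. Once $z_N$ is computed, our algorithms keep it as their answer.

**Proof of (a).** Take $\phi=f$, and hold each query until all views are reported equal to it. A query started by step $K_t$ is answered exactly by step $K_{t+1}-1$. Each gradient thus costs at most one epoch, and Eq. (8) applies with $e_t=0$.

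**Proof of (b).** Put $\mu=1-\rho$ and $\lambda=1/(\tau+1)$. If $\lambda<\mu$, Proposition 1 already gives the claim. Otherwise take

$$
\phi(y)=\min_x\Big\{f(x)+\frac\lambda2\|x-y\|_2^2\Big\}.
$$

This function has minimizer $x^*$. It is $\lambda$-smooth and strongly convex with modulus $\mu\lambda/(\mu+\lambda)\ge\mu/2$. Its gradient is $\lambda(y-P)$, where $P$ is the fixed point of

$$
H(x)=\frac{G(x)+\lambda y}{1+\lambda}.
$$

To approximate $P$, iterate $x^{k+1}=(x^k-g^k+\lambda y)/(1+\lambda)$. Stop as soon as

$$
\|x^l-x^{k+1}\|_\infty\le\zeta\qquad\text{for all }\ \max\{k-\tau,0\}\le l\le k .
$$

*Boundedness.* The map $H$ contracts the maximum norm by at least the factor $1/(1+\lambda)$. It preserves the ball of radius 4 around $x^*$. So $P$ and all iterates lie in this ball, which is inside $[-5,5]^n$.

*Accuracy.* When the test passes, every view is within $\zeta$ of $x^{k+1}$. Hence $\|x^{k+1}-H(x^{k+1})\|_\infty\le\zeta/(1+\lambda)$, which gives $\|x^{k+1}-P\|_\infty\le\zeta/\lambda$. We obtain $\nabla\phi(y)$ with error at most $\zeta$.

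*Cost.* Suppose the call starts by step $K_t$. As in Proposition 1, its iterates from step $K_{t+m}$ on are within $8(1+\lambda)^{-m}$ of $P$. Once this is at most $\zeta/2$, the test passes within $\tau+1$ further steps, and hence within $\tau+1$ further epochs. A call therefore costs $O((\tau+1)\log(1/\zeta))$ epochs.

Apply Eq. (8) with $\nu=\mu/2$, $N=O(\sqrt{\lambda/\mu}\,\log(\kappa/\epsilon))$ and $\zeta=\mu\epsilon/(8N)$. Multiplying $N$ by the cost of a call proves the claim. ∎

### 6.4 Stationary Methods

**Outline of the Proof.**

- Step 1: Linearize the method and find a variable that sums the gradients.
- Step 2: Choose the delays so that they push this variable away from zero.
- Step 3: Compare the push with the decay required by Eq. (4).

Suppose that $u^\top(A+D)=0$ for some $u\ne0$ and some $D$ with $|D_{ij}|\le W_{ij}(p)$.

**Proof of Step 1.** For a fixed schedule and a fixed $k$, differentiate $\xi^k$ with respect to $\xi^0$ at $R(x^*)$. By Eq. (4), the linear system

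$$
\xi^{k+1}=M\xi^k+Ng^k,\qquad g_i^k=\sum_jA_{ij}x_j^{k-d_{ij}(k)}
$$

satisfies $\|\xi^k\|_2\le Cq^k\|\xi^0\|_2$ for all initial states and schedules. Here $M$ and $N$ are the partial Jacobians of $\Psi$. From now on $\xi$ and $x$ denote the variables of this linear system, with $x^l=x^0$ for $l<0$.

Differentiating $\Psi(R(x),0)=R(x)$ gives $(M-I)R'(x^*)=0$. The matrix $R'(x^*)$ has rank $n$, so the left kernel of $M-I$ has dimension at least $n$.

The map $v\mapsto N^\top v$ is injective on this kernel. Otherwise $v^\top\xi^k$ would be constant for some $v\ne0$, contradicting $\xi^k\to0$. The map is therefore onto $\mathbb R^n$. Choose $v$ in the kernel with $N^\top v=u$. Then $z^k=v^\top\xi^k$ satisfies

$$
z^{k+1}=z^k+u^\top g^k .
$$

**Proof of Step 2.** Define

$$
Z^k=z^k+\frac12\sum_{i,j}u_iA_{ij}\Big(\sum_{l=1}^{\ell_{ij}}x_j^{k-l}+\sum_{l=1}^{\tau_{ij}}x_j^{k-l}\Big).
$$

Use only the two endpoints of each delay window. Telescoping the inner sums gives

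$$
Z^{k+1}=Z^k+u^\top Ax^k+\frac12\sum_{i,j}\pm\,u_iA_{ij}\big(x_j^{k-\ell_{ij}}-x_j^{k-\tau_{ij}}\big).
$$

The sign of a term is $+$ if $d_{ij}(k)=\ell_{ij}$ and $-$ if $d_{ij}(k)=\tau_{ij}$. Choose the delays so that all terms of the last sum are nonnegative when $Z^k\ge0$, and nonpositive otherwise. Then

$$
|Z^{k+1}|-|Z^k|\ \ge\ -|u^\top Ax^k|+\frac12\sum_{i,j}|u_i||A_{ij}|\,\big|x_j^{k-\ell_{ij}}-x_j^{k-\tau_{ij}}\big|. \tag{9}
$$

**Proof of Step 3.** Start from a state with $x^0=\mathbf 1$, and fix $\sigma\in(q,p)$. The numbers $X_j=\sum_{k\ge0}\sigma^{-k}|x_j^k|$ are finite and positive. Since $|Z^k|=O(q^k)$,

$$
\sum_{k\ge0}\sigma^{-k}\big(|Z^{k+1}|-|Z^k|\big)\le(\sigma-1)\sum_{k\ge0}\sigma^{-k}|Z^k|\le0 .
$$

For integers $0\le\ell\le\tau$ we also have

$$
\sum_{k\ge0}\sigma^{-k}\big|x_j^{k-\ell}-x_j^{k-\tau}\big|\ \ge\ \sum_{k\ge\tau}\sigma^{-k}\big(|x_j^{k-\tau}|-|x_j^{k-\ell}|\big)\ \ge\ (\sigma^{-\tau}-\sigma^{-\ell})X_j .
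$$

Multiply Eq. (9) by $\sigma^{-k}$, sum over $k$, and use $u^\top A=-u^\top D$. This gives

$$
\sum_{i,j}|u_i|W_{ij}(\sigma)X_j\ \le\ \sum_j|(u^\top A)_j|X_j\ \le\ \sum_{i,j}|u_i|W_{ij}(p)X_j .
$$

The middle expression is positive because $A$ is nonsingular. Hence some product $|u_i|W_{ij}(p)$ is positive. But $W_{ij}(\sigma)\ge W_{ij}(p)$, with strict inequality whenever $W_{ij}(p)>0$. This is a contradiction. ∎

### 6.5 The Applications

Write $A_0=\operatorname{diag}(A)$.

**Proof of Corollary 2.** Since $A$ is not diagonal, $0<\mu<1$. The matrix

$$
A+\frac{\mu}{1-\mu}(A-A_0)=\frac{A-\mu A_0}{1-\mu}
$$

is singular. For $i\ne j$ we have $W_{ij}(p)\ge\frac12|A_{ij}|(p^{-\Delta}-1)$. Theorem 5 therefore forces

$$
\tfrac12(p^{-\Delta}-1)<\frac{\mu}{1-\mu}\qquad\text{for every }p\in(q,1).
$$

Rearrange and let $p\to q$. ∎

**Proof of Corollary 3.** The matrix $T=I-A_0^{-1}A$ is nonnegative. Its Perron root is below 1, because the eigenvalues of $A_0^{-1}A$ are positive.

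By Theorem 5, $A-sW(p)$ is nonsingular for all $s\in[0,1]$. So the Perron root of $T+sA_0^{-1}W(p)$ never equals 1. By continuity, the matrix $S=T+A_0^{-1}W(p)$ has Perron root below 1. Thus $v=(I-S)^{-1}\mathbf 1$ is positive and satisfies $Sv\le v$.

Put $\sigma=p^{1/4}$. For $\tau_{ij}\ge1$,

$$
\sigma^{-(\tau_{ij}+1)}\le p^{-\tau_{ij}/2}\le\tfrac12\big(1+p^{-\tau_{ij}}\big),\qquad\text{so}\qquad T_{ij}\,\sigma^{-(\tau_{ij}+1)}\le S_{ij}.
$$

Let $C=\max_j|x_j^0-x_j^*|/v_j$, and suppose that $|x_j^l-x_j^*|\le Cv_j\sigma^l$ for all $j$ and all $l\le k$. The Jacobi update gives

$$
|x_i^{k+1}-x_i^*|\le C\sum_jT_{ij}v_j\sigma^{k-\tau_{ij}}\le C\sigma^{k+1}(Sv)_i\le Cv_i\sigma^{k+1}.
$$

The claim follows by induction. ∎
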